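# When does classical multidimensional scaling find the wrong neighbors?

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical multidimensional scaling (cMDS) is often run with a generous embedding dimension $r$. Sonthalia, Van Buskirk, Raichel and Gilbert observed that on non-Euclidean inputs this can ruin a downstream classifier. We prove when and how this happens for noisy squared distances. The $n$ objects come from an arbitrary compactly supported distribution in a Hilbert space. The errors are independent, with bounded moments, a common nonnegative mean and a continuous positive variance profile. We show that cMDS preserves neighborhoods in every such model if and only if $r\to\infty$ and $r/\sqrt n\to0$.

Under a regularity condition on the profile, we also determine the embedding beyond this threshold. To leading order, each squared distance gains $(r/\sqrt n)(w(x_i)+w(x_j))$ for an explicit function $w$. At $r\sim c\sqrt n$ the nearest neighbor map converges to the proximal map of $w$, provided that map is single-valued almost everywhere. This gives the exact limiting accuracy of the nearest neighbor classifier. If $r/\sqrt n\to\infty$ and $w$ has a unique minimizer, the accuracy on balanced classes falls to chance.

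Finally, we analyze the correction proposed by Sonthalia et al. For unbiased errors it preserves neighborhoods for every $r\to\infty$. For biased errors in a regular model, it caps the distortion beyond the threshold at a level that we compute.

## 1 Introduction

Multidimensional scaling turns a table of pairwise dissimilarities into coordinates. The classical algorithm of Torgerson [19] takes an $n\times n$ matrix $D$ of squared dissimilarities and forms
$$B=-\tfrac12VDV,\qquad V=I-\tfrac1n\mathbf 1\mathbf 1^T .$$
It then keeps the $r$ largest positive eigenvalues of $B$. We write $B_{\rm cmds}$ for the resulting Gram matrix and $D_{\rm cmds}$ for its matrix of squared distances. The right value of $r$ is rarely known, and it is tempting to err on the large side.

Sonthalia et al. [15] showed that this is unsafe. With $\mathcal E=B_{\rm cmds}-B$, their decomposition reads $\|D-D_{\rm cmds}\|_F^2=C_1+C_2^2+C_3$, where
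$$C_1=4\|\mathcal E\|_F^2,\qquad C_2^2=4(\operatorname{tr}\mathcal E)^2,\qquad C_3=2n\sum_i\mathcal E_{ii}^2-2(\operatorname{tr}\mathcal E)^2 .$$
They traced the growth of the error with $r$ to $C_2^2$, and argued heuristically that $C_3$ is minor. In experiments, classification accuracy also fell as $r$ grew. It fell much less under their modified algorithm, Lower + cMDS. These experiments leave three questions.

1. At what dimension does the damage to classification begin?
2. What does the damaged embedding look like, and what accuracy does it give?
3. Does Lower + cMDS provably repair it?

The size of the error cannot answer them. For instance, adding a constant to all squared distances between distinct points creates a large error and changes no nearest neighbor.

Existing guarantees for cMDS on noisy dissimilarities take $r$ to be the true, finite dimension of the data [14, 4, 12]. The sharpest are the uniform minimax bounds of Vishwanath and Arias-Castro [20]. Deng et al. [8] compute $C_1+C_2^2$ for growing $r$ when $B$ is a Wigner matrix. For spectral embeddings of random graphs, consistency is known for slowly growing dimension [18], and over-specified dimension has been studied in low-rank models [17]. When noise is added to high-dimensional *coordinates*, it is known to add an offset for each point to the squared distances [9, 21]. Points that are neighbors of many others are called hubs [13]. In our setting the input has no such offsets. The algorithm creates them.

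**Contributions.** We answer the three questions for independent errors on the entries of $D$ (Definition 1). We assume no finite dimension, eigengap or rate of spectral decay for the data.

1. We prove that $1\ll r\ll\sqrt n$ is exactly the range in which cMDS preserves neighborhoods in every model (Theorem 3).
2. For regular models (Definition 3), we find the embedded distances entry by entry, up to full dimension (Theorem 1). When the limiting neighbor is almost everywhere unique, this gives the limiting nearest neighbor accuracy (Theorem 2).
3. We show that at the threshold the harm is tied to $C_3$, and that $C_2^2$ can be arbitrarily large with no effect on accuracy (Proposition 2).
4. We prove that Lower + cMDS removes the upper limit on $r$ when the errors are unbiased. For regular models with biased errors, we find the distortion that remains (Theorem 4).

## 2 Preliminaries and Background

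**The two algorithms.** Let $\theta_1\ge\dots\ge\theta_{n-1}$ be the eigenvalues of $B$ on $\mathbf 1^\perp$, with orthonormal eigenvectors $u_k$. For $1\le r<n$ we have $B_{\rm cmds}=\sum_{k\le r}(\theta_k)_+u_ku_k^T$.

Rewriting [15, Theorem 2] in terms of $B$, Lower + cMDS returns $B_{\rm lcmds}=\sum_{k\le r}g_ku_ku_k^T$. Here $g\in[0,\infty)^r$ minimizes
$$\sum_{k\le r}(g_k-\theta_k)^2+\Big(\sum_{k\le r}g_k-\operatorname{tr}B\Big)^2. \tag{1}$$

**Noisy distances.**

**Definition 1.** A *model* consists of

- a probability measure $\mu$ with compact support $K$ in a separable Hilbert space,
- a continuous symmetric function $s:K\times K\to(0,\infty)$, and
- a bias $b\ge0$.

The points $x_1,x_2,\dots$ are independent with law $\mu$. We observe the symmetric hollow matrix
$$D_{ij}=\|x_i-x_j\|^2+b+W_{ij}\qquad(i\ne j).$$
Given the points, the $W_{ij}$ with $i<j$ are independent, with mean $0$ and variance $s(x_i,x_j)$. Their moments of each order are uniformly bounded.

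We set $W_{ii}=0$, $s_-=\min s$ and $s_+=\max s$. For a measure $\nu$ let $S\nu(x)=\int s(x,y)\,d\nu(y)$, and for a function $g$ let $Sg=S(g\mu)$. Thus $S1(x)$ is the mean error variance of the distances from $x$.

**The hub function.** There is a unique family of probability measures $(\rho_x)_{x\in K}$ on $\mathbb R$ whose Stieltjes transforms $m(x,z)=\int(\lambda-z)^{-1}d\rho_x(\lambda)$ satisfy
$$-\frac1{m(x,z)}=z+\int s(x,y)\,m(y,z)\,d\mu(y),\qquad \operatorname{Im}z>0 \tag{2}$$
(see [3]). These measures are symmetric and compactly supported, and $\int\lambda^2d\rho_x=S1(x)$. Put $\rho=\int\rho_x\,d\mu(x)$ and $\beta=\max\operatorname{supp}\rho$.

For a probability measure $\nu$ on $K$, let $f_\nu$ be the density of its absolutely continuous part with respect to $\mu$, and let
$$\Phi(\nu)=2\int\sqrt{f_\nu\cdot S\nu}\;d\mu .$$
Lemmas 4 and 5 show that $\max\Phi=\beta$, and that the density of a maximizer has a continuous version $f:K\to(0,\infty]$. The matrix version of this formula for $\beta$ appears in [5]. What matters here is the maximizer.

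**Definition 2.** The *hub functions* are
$$w_0=\frac\beta2f,\qquad w_\alpha(x)=\frac1{2\alpha}\int_{\lambda>\gamma_\alpha}\lambda\,d\rho_x(\lambda)\quad(0<\alpha\le1).$$
Here $\gamma_\alpha=0$ for $\alpha\ge\frac12$, and otherwise $\rho((\gamma_\alpha,\infty))=\alpha$.

**Definition 3.** A model is *regular at* $0$ if all maximizers of $\Phi$ have the same density. It is *regular at* $\alpha\in(0,\frac12]$ if no $\rho_x$ has an atom. Every model is regular at $\alpha>\frac12$.

Proposition 1 gives simple sufficient conditions.

**Neighbors.**

**Definition 4.** A sequence of embeddings *preserves neighborhoods* if almost surely, for every $\varepsilon>0$, there is $\gamma>0$ such that the following holds for large $n$. For all but $\varepsilon n$ indices $i$, the $\lceil\gamma n\rceil$ nearest embedded neighbors $j$ of $i$ satisfy $\|x_i-x_j\|\le\varepsilon$.

For classification, point $i$ receives a label drawn from a probability vector $p(x_i)$, where $p$ is continuous. Given the points, the labels are independent of each other and of $W$. Let $\mathrm{nn}(i)$ be the nearest embedded neighbor of $i$, with ties broken without reference to labels. Let $\mathrm{Acc}_n$ be the expected fraction of indices $i$ that have the same label as $\mathrm{nn}(i)$.

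With exact distances, $\mathrm{Acc}_n\to\int\|p\|^2d\mu$ [7]. By continuity of $p$, the same limit holds for any embeddings that preserve neighborhoods.

## 3 Theoretical Results

Let $\bar x$ be the sample mean, let $X$ have rows $x_i-\bar x$, and put $c_n=r/\sqrt n$. All asymptotic statements about the matrices hold on one event of probability one, which does not depend on the sequence $r$.

**Theorem 1.** *Suppose that $r\to\infty$, that $r/n\to\alpha\in[0,1]$, and that the model is regular at $\alpha$. Write $w=w_\alpha$. For every $R<\infty$,*
$$(B_{\rm cmds})_{ij}=\langle x_i-\bar x,x_j-\bar x\rangle+c_nw(x_i)\delta_{ij}+o(1+c_n) \tag{3}$$
*uniformly over $i,j$ with $w(x_i),w(x_j)\le R$. Moreover,*
$$(B_{\rm cmds})_{ii}\ge c_n\min\{w(x_i),R\}-o(1+c_n) \tag{4}$$
*uniformly over all $i$. In particular, for $i\neq j$ as in (3),*
$$(D_{\rm cmds})_{ij}=\|x_i-x_j\|^2+\frac r{\sqrt n}\big(w(x_i)+w(x_j)\big)+o\Big(1+\frac r{\sqrt n}\Big).$$

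The cutoff $R$ matters only when $w_0$ is infinite on a null set. This allows the top eigenvectors of the noise to concentrate on a few very noisy objects, much as they can for deformed Wigner matrices [10].

The scale is easy to guess. Each surplus dimension contributes an eigenvalue near $\beta\sqrt n/2$, which is shared among $n$ points. The work lies in finding the share of every single point, because one point with too small a share would become a hub. We rescale by setting
$$H=-\frac W{\sqrt n},\qquad A=\frac2{\sqrt n}XX^T,\qquad M=A+VHV .$$
On $\mathbf 1^\perp$, the matrix $M$ has the same eigenvectors $u_k$ as $B$. Call its eigenvalues there $\lambda_1\ge\dots\ge\lambda_{n-1}$, and define
$$N(t)=\#\{k:\lambda_k>t\},\qquad \Pi_k=\sum_{l\le k}u_lu_l^T,\qquad F(r,\tau)=\sum_{k\le r}(\lambda_k-\tau)_+u_ku_k^T .$$
Fix $C_0=2\sqrt{s_+}+2$ and $L=4C_0$. For $\tau\le L$,
$$F(r,\tau)=F(r,L)+\int_\tau^L\Pi_{\min\{r,N(t)\}}\,dt. \tag{5}$$
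The lemmas below show that the first term is the signal and that the second is nearly diagonal. All proofs are in the appendix.

**Lemma 1.** *We have $B_{\rm cmds}=\frac{\sqrt n}2F(r,-b/\sqrt n)$. Also $B_{\rm lcmds}=\frac{\sqrt n}2F(r,\tau)$, where $\tau=\operatorname{tr}F(r,\tau)-\operatorname{tr}M-b\sqrt n$.*

**Lemma 2.** *We have $\max_i(\Pi_{N(L)})_{ii}=o(n^{-1/2})$. If $r\to\infty$, then $\max_{i,j}|F(r,L)_{ij}-A_{ij}|=o(n^{-1/2})$.*

Let $G(z)$ be the resolvent $(M-z)^{-1}$ on $\mathbf 1^\perp$, extended by zero. Let $G[T]$ be its principal submatrix on an index set $T$.

**Lemma 3.** *The function $\varphi(\cdot,z)=Sm(\cdot,z)$ extends continuously to $K\times\{\operatorname{Im}z\ge0\}$, and $\int|z+\varphi(x,z)|^{-2}d\mu(x)\le1/s_-$. There is a sequence $\eta_n=o(n^{-1/2})$ such that $\operatorname{tr}G=O(n)$ and*
$$G[T]^{-1}=-\operatorname{diag}\big(z+\varphi(x_i,z)\big)_{i\in T}+o(1),$$
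*uniformly over $|T|\in\{1,2\}$ and over bounded $z$ with $\operatorname{Im}z\ge\eta_n$.*

The Schur complement method and the operator $|m|S|m|$ used to prove Lemma 3 come from the theory of Wigner-type matrices [2, 3]. The local laws of [2] are much more precise, but they assume that $m$ is bounded and that the matrix is centered. Here $m$ may be unbounded, and $A$ has unbounded norm and possibly full rank.

**Lemma 4.** *The empirical distribution of the $\lambda_k$ converges to $\rho$, which has a bounded density. For every $\theta>0$ we have $N(\beta+\theta)=o(\sqrt n)$.*

*The function $\kappa=\beta+\varphi(\cdot,\beta)$ is nonnegative, and $\kappa+S(1/\kappa)=\beta$. Every probability measure $\nu$ on $K$ has $\Phi(\nu)\le\beta$, with equality exactly when*
$$\kappa^2\,\nu=(S\nu)\,\mu. \tag{6}$$

**Lemma 5.** *Some probability measure $\nu$ solves (6), and its density is $f=S\nu/\kappa^2$. Suppose the model is regular at $0$ and $k_n=o(n)$. Then, uniformly over $k\le k_n$,*
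$$n(\Pi_k)_{ij}=kf(x_i)\delta_{ij}+o(k+\sqrt n)\quad\text{if } f(x_i),f(x_j)\le R,$$
*and $n(\Pi_k)_{ii}\ge k\min\{f(x_i),R\}-o(k+\sqrt n)$ for all $i$.*

**Proposition 1.** *A model is regular at every $\alpha$ if $s_+<2s_-$, or if $K$ is finite, or if $S1$ is constant. It is regular at $0$ if $s(x,\cdot)$ is the same function for all zeros $x$ of $\kappa$, and in particular if $\kappa$ has at most one zero.*

**What happens to the neighbors.** By Theorem 1, a point chooses its neighbor by trading distance against $w$. For $c\in(0,\infty]$, with $1/\infty=0$, define the proximal map
$$\operatorname{prox}_c(x)=\operatorname*{arg\,min}_{y\in K}\Big\{\tfrac1c\|x-y\|^2+w(y)\Big\}.$$

**Theorem 2.** *In the setting of Theorem 1, let $r/\sqrt n\to c\in(0,\infty]$. Suppose that $\operatorname{prox}_c$ is single-valued $\mu$-almost everywhere. This is automatic if $c<\infty$ and $\mu$ has a density on $\mathbb R^d$. Then almost surely the empirical law of the pairs $(x_i,x_{\mathrm{nn}(i)})$ converges to the law of $(x,\operatorname{prox}_c(x))$ with $x\sim\mu$, and*
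$$\mathrm{Acc}_n\longrightarrow\int\big\langle p(x),\,p(\operatorname{prox}_c(x))\big\rangle\,d\mu(x).$$
*In particular, suppose that $c=\infty$, that $w$ has a unique minimizer, and that there are $q$ equally likely classes. Then $\mathrm{Acc}_n\to1/q$.*

The next theorem needs no regularity. Its two conditions play the role for the embedding dimension that Stone's conditions $k\to\infty$, $k/n\to0$ play for the number of neighbors [16].

**Theorem 3.** *cMDS with dimensions $r=r(n)$ preserves neighborhoods in every model if and only if $r\to\infty$ and $r/\sqrt n\to0$.*

**Which term does the harm.** At the threshold, $C_2$ sees only the mean of the hub function, and $C_3$ sees its variance.

**Proposition 2.** *Suppose the model is regular at $0$, and take $w=w_0$.*

1. *The function $w_0$ is constant if and only if $S1$ is constant.*
2. *If $K$ is convex and $S1$ is not constant, then for every $c>0$ we have $x\notin\operatorname{prox}_c(x)$ on a set of positive measure.*
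3. *If $w_0$ is bounded and $r/\sqrt n\to c\in(0,\infty)$, then*
$$C_2^2/n^2\to(c\beta-b)^2,\qquad C_3/n^2\to2c^2\operatorname{Var}_\mu(w_0).$$

So, in the setting of part 3, $C_3=o(n^2)$ exactly when $S1$ is constant. In that case $\operatorname{prox}_c$ is the identity for every finite $c$. The limiting accuracy is then unharmed, however large the limit of $C_2^2/n^2$ may be.

**The correction.** Lower + cMDS matches the trace of $B$ up to the term $\tau$ in Lemma 1. This limits how much noise it can keep.

**Theorem 4.**

1. *If $b=0$ and $r\to\infty$, then Lower + cMDS preserves neighborhoods.*
2. *Suppose the model is regular at $0$ and $\liminf r/\sqrt n>0$. Then $B_{\rm lcmds}$ satisfies (3) and (4) with $w=w_0$ and with $c_n$ replaced by the constant $b/\beta$. If $b>0$ and $\operatorname{prox}_{b/\beta}$ is single-valued almost everywhere, the limits in Theorem 2 hold with $c=b/\beta$.*

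Thus, in the setting of part 2 with $b>0$, the corrected algorithm behaves like cMDS in dimension $b\sqrt n/\beta$, however large $r$ is.

## 4 Examples

**Objects of unequal quality.** Suppose each object has a continuous noise level $a(x)$, and $s(x,y)$ is a function of $a(x)$ and $a(y)$ that increases strictly in each. Examples are $a(x)+a(y)$ and $a(x)a(y)$ with $a>0$.

Then $\kappa=\beta-S(1/\kappa)$ decreases strictly with $a(x)$, so it can vanish only where $a$ is maximal. By Proposition 1 the model is regular at $0$. Moreover $w_0=\beta S\nu/(2\kappa^2)$ increases strictly with $a(x)$.

The same monotonicity holds for $w_\alpha$ with $\alpha>\frac12$. Indeed, writing $m(x,i\eta)=iv_\eta(x)$, we have
$$4\alpha\,w_\alpha(x)=\int|\lambda|\,d\rho_x=\frac2\pi\int_0^\infty\big(1-\eta v_\eta(x)\big)\,d\eta,\qquad v_\eta=\frac1{\eta+Sv_\eta}. \tag{7}$$

Now suppose $a$ has a unique minimizer. If $\sqrt n\ll r\ll n$, or if all positive eigenvalues are kept, then almost every point finds its nearest neighbor among the most accurately measured objects. Its own location plays no role in the limit.

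**Noise added before squaring.** One experiment in the appendix of [15] uses $D_{ij}=(\|x_i-x_j\|+\sigma g_{ij})^2$ with standard Gaussian $g_{ij}$. Every distance is measured equally well, yet
$$b=\sigma^2,\qquad s(x,y)=4\sigma^2\|x-y\|^2+2\sigma^4 .$$
Let $\mu$ be uniform on the unit ball of $\mathbb R^d$. The solution of (2) is radial by uniqueness, so $\kappa(x)=\kappa_0-\kappa_1\|x\|^2$ with $\kappa_1>0$. Since $1/\kappa\in L^2(\mu)$, it cannot vanish on the boundary sphere. Hence the model is regular at $0$, and
$$w_0(x)=\frac{a_0+a_1\|x\|^2}{(\kappa_0-\kappa_1\|x\|^2)^2}\qquad\text{for some } a_0,a_1>0 .$$
At $r\sim c\sqrt n$ the neighbors are pulled toward the center. For $\sqrt n\ll r\ll n$ they collapse onto it, and by (7) they also do so in full dimension. This happens for every fixed $\sigma>0$.

**Scope.** We do not treat the dependent errors produced by missing pixels or graph distances, nor the neural network classifiers, that also appear in the experiments of [15]. When $S1$ is constant, as for identically distributed errors, the hub functions are constant. Our results then do not decide the accuracy of cMDS for $r\gg\sqrt n$.

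## A Proofs

### A.1 Minors and concentration

We condition on the points and assume that their empirical measure converges weakly to $\mu$. Only differences of points enter $X$, so we may take the ambient space to be the closed span of $K-K$. The covariance operator $\Sigma$ of $\mu$ then has dense range, and $X^TX/n\to\Sigma$ in trace norm. We write $\|\cdot\|_1$ for the trace norm and $z=E+i\eta$.

Besides the existence and uniqueness in (2), we use two published results.

**(F1)** *Almost surely,*
$$\lambda_{\max}(\pm H)\le\inf_{u\in(0,\infty)^n}\max_i\Big(\frac1{u_i}+\frac1n\sum_js(x_i,x_j)u_j\Big)+o(1).$$
Almost surely $\max|H_{ij}|\le n^{-9/20}$ for large $n$, so we may truncate the entries there and recenter them. The spectrum of $H$ is then within $o(1)$ of that of the associated free semicircular matrix [6]. The top of the latter spectrum is $\inf_{Z\succ0}\lambda_{\max}(Z^{-1}+\mathbb E\,HZH)$ by Lehner's formula [11, 5]. Taking $Z$ diagonal gives (F1). A constant $u$ gives $\|H\|\le2\sqrt{s_+}+o(1)\le C_0-1$.

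**(F2)** *Let $\xi$ have independent centered coordinates with bounded moments of each order. For fixed $C$ and $a$, the $L^p$ norms of $\xi^TC\xi-\mathbb E\,\xi^TC\xi$ and of $\xi^Ta$ are $O_p(\|C\|_F)$ and $O_p(\|a\|)$* [22].

**Minors.** For $|T|\le2$, let $P_T$ be the orthogonal projection onto $\{v\perp\mathbf 1:v_i=0\text{ for }i\in T\}$. Let $M_T=P_T(A+H)P_T$, regarded as an operator on this subspace. Functions of $M_T$ are extended by zero, and $G_T=(M_T-z)^{-1}$. Thus $M_\emptyset=M$.

Fix $\theta>0$. For each $k$, the number of eigenvalues of $A$ above $\theta$ is at most $k+\frac{2\sqrt n}\theta\sum_{j>k}\lambda_j(X^TX/n)$. It is therefore $o(\sqrt n)$. By Weyl's inequality, uniformly in $T$,
$$M_T\text{ has }o(\sqrt n)\text{ eigenvalues above }\lambda_{\max}(H)+\theta. \tag{8}$$

For $i\in T$ put $q_i=e_i-\mathbf 1_{T^c}/(n-|T|)$. These vectors span the orthogonal complement of the range of $P_T$ in $\mathbf 1^\perp$. Split $v_i=P_TMq_i$ as $h_i+a_i$, where
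$$h_i=P_THe_i,\qquad a_i=P_TAq_i-\frac{P_TH\mathbf 1_{T^c}}{n-|T|}=P_TAq_i+O(n^{-1/2}).$$
Both $M_T$ and the $a_i$ are independent of the rows of $H$ indexed by $T$.

Every $y\perp\mathbf 1$ equals $\sum_{i\in T}y_iq_i+P_Ty$. Block elimination in this decomposition gives
$$(G[T]^{-1})_{ij}=q_i^T(M-z)q_j-v_i^TG_Tv_j,\qquad G-G_T=\sum_{i,j\in T}Ge_i\,(G[T]^{-1})_{ij}\,e_j^TG. \tag{9}$$
Taking imaginary parts in the first identity,
$$\operatorname{Im}G[T]=G[T]^*\,\Theta\,G[T],\qquad \Theta_{ij}=\eta\,q_i^Tq_j+v_i^T(\operatorname{Im}G_T)v_j. \tag{10}$$
The matrix $G-G_T$ has rank at most two, and $\|Ge_i\|^2=\operatorname{Im}G_{ii}/\eta$. Hence
$$\|G-G_T\|_1\le\frac4\eta,\qquad\|G-G_T\|_1\le\frac{\|G[T]^{-1}\|}\eta\sum_{i\in T}\operatorname{Im}G_{ii}. \tag{11}$$

**Concentration.** For an interval $J$, let
$$\chi_J(\lambda)=\frac1\pi\int_J\operatorname{Im}\frac1{\lambda-E-i\eta}\,dE\in[0,1].$$
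Let $C$ be any of $G_T$, $\operatorname{Im}G_T$ and $\chi_J(M_T)$, with $|z|\le n$, $\eta\ge1/n$ and $J\subset[-n,n]$. Almost surely, for all large $n$, all such $C$, and all $i,j\in T$,
$$\begin{aligned}\Big|h_i^TCh_j-\frac{\delta_{ij}}n\sum_ls(x_i,x_l)C_{ll}\Big|&\le n^{-19/20}\|C\|_F+n^{-2},\\ |h_i^TCa_j|&\le n^{-9/20}\|Ca_j\|+n^{-2}.\end{aligned} \tag{12}$$
To see this, apply (F2), Markov's inequality and the Borel–Cantelli lemma on a polynomially fine grid of parameters. The matrices $C$ are Lipschitz in the parameters with polynomial constants, which extends the bounds off the grid. The rest of the analysis is deterministic.

**The signal avoids bounded energies.** Let $K'=K-\overline{\operatorname{conv}}\,K$, which is compact. Put $Y=(2/\sqrt n)^{1/2}X$, so that $A=YY^T$ and $\|Y\|=O(n^{1/4})$. Each of $Ae_i$ and $Aq_i$ has the form $y=(2/\sqrt n)^{1/2}Y\xi$ with $\xi\in K'$. We claim that for every fixed $R>0$, uniformly in $T$ and $\xi$,
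$$\big\|1_{\{M_T\le R\}}\,y\big\|^2=o(n^{-1/2}),\qquad y^T(M_T+C_0)^{-1}y=O(n^{-1/2}). \tag{13}$$

The second bound holds because $M_T+C_0\succeq P_TAP_T+P_T$.

For the first, let $\Pi'=1_{\{M_T\le R\}}$. Then $\|\Pi'Y\|^2=\|\Pi'A\Pi'\|\le R+C_0$, and
$$\Pi'Y\,(Y^TP_TY)=\Pi'(M_T-P_THP_T)Y=O(n^{1/4}).$$
The vectors $X^Tq_i$ are bounded, so $Y^TP_TY=2\sqrt n\,(\Sigma+o(1))$. Thus $\|\Pi'Y\Sigma\|\to0$. The operators $\Pi'Y$ are uniformly bounded and $\Sigma$ has dense range, so $\Pi'Y\to0$ uniformly on the compact set $K'$. This proves (13). The same two bounds follow for $y=a_i$.

### A.2 Proofs of the lemmas

**Proof of Lemma 1.** We have $B=\frac{\sqrt n}2(M+bn^{-1/2}V)$, which gives the first formula. The optimality conditions for (1) are $g_k=(\theta_k-\tau_0)_+$ with $\tau_0=\sum g_k-\operatorname{tr}B$. Substituting $\tau=(2\tau_0-b)/\sqrt n$ gives the second. ∎

**Proof of Lemma 2.** We use a leave-one-out argument in the style of [1]. Let $\Pi=\Pi_{N(L)}$, $T=\{i\}$ and $\Pi'=1_{\{M_T\le L/2\}}$.

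Here $q_i=\frac n{n-1}Ve_i$, and both $q_i^TAq_i$ and $q_i^TMq_i$ are $O(n^{-1/2})$. Hence
$$Me_i=h_i+Ae_i+O(n^{-1/2}). \tag{14}$$
Splitting the spectrum at a large $R$ and using (13) gives $\|M^{-1}\Pi Ae_i\|=o(n^{-1/4})$. So
$$\|\Pi e_i\|\le\|\Pi h_i\|/L+o(n^{-1/4}).$$

Next, $M(\Pi\Pi')-(\Pi\Pi')M_T=\Pi e_i\,v_i^T\Pi'$. The two spectra in this Sylvester equation lie in $(L,\infty)$ and $(-\infty,L/2]$, and $\|\Pi'v_i\|\le C_0$ by (13). Therefore $\|\Pi\Pi'\|\le(2C_0/L)\|\Pi e_i\|$.

The projection $P_T-\Pi'$ has rank $o(\sqrt n)$ by (8), and it is independent of row $i$. Adding these $n$ matrices to the family in (12), we get $\|(P_T-\Pi')h_i\|^2=o(n^{-1/2})$. Thus
$$\|\Pi h_i\|\le o(n^{-1/4})+(2C_0^2/L)\|\Pi e_i\|.$$
Since $2C_0^2/L^2=1/8$, both $\|\Pi e_i\|$ and $\|\Pi h_i\|$ are $o(n^{-1/4})$, uniformly in $i$. This gives the first claim.

Now put $\tilde\Pi=\Pi_{\min\{r,N(L)\}}$ and $\Psi=M^{-1}\tilde\Pi$. Then $F(r,L)=M\Psi M-L\tilde\Pi$ and $\|\Psi^{1/2}Y\|^2\le2$. By (14) and the bounds just proved,
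$$F(r,L)_{ij}=\tfrac2{\sqrt n}\big\langle x_i-\bar x,\ Y^T\Psi Y(x_j-\bar x)\big\rangle+o(n^{-1/2}).$$
The eigenvalues omitted by $\tilde\Pi$ are at most $\max\{L,\operatorname{tr}A/r+C_0\}=o(\sqrt n)$. So $\|(V-\tilde\Pi)Y\|^2=o(\sqrt n)$, and
$$(Y^T\Psi Y)\,Y^TY=Y^T\Psi(M-VHV)Y=Y^T\tilde\Pi Y+O(n^{1/4})=Y^TY+o(\sqrt n).$$
Hence $(Y^T\Psi Y-I)\Sigma\to0$. As in the proof of (13), $Y^T\Psi Y\to I$ uniformly on $K'$. ∎

**Proof of Lemma 3.** *Step 1: uniqueness up to the real axis.* Fix $z$ with $\operatorname{Im}z\ge0$. Call $g\in L^2(\mu)$ *admissible* if

- $\operatorname{Im}g\ge0$,
- $g(z+Sg)=-1$ almost everywhere, and
- the operator $|g|S|g|$ on $L^2(\mu)$ has norm at most $1$.

We show that there is at most one admissible $g$. Suppose $g\ne g'$ are admissible. Then $\zeta=g-g'$ satisfies $\zeta=gg'S\zeta$. Put $\ell=|gg'|^{1/2}$ and $\psi=|\zeta|/\ell=\ell|S\zeta|\in L^2(\mu)$. Then $\psi\le\ell S(\ell\psi)$. By the inequality of arithmetic and geometric means,
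$$\|\psi\|^2\le\langle\psi,\ell S\ell\,\psi\rangle\le\tfrac12\langle\psi,|g|S|g|\psi\rangle+\tfrac12\langle\psi,|g'|S|g'|\psi\rangle\le\|\psi\|^2 .$$

So equality holds throughout. Since $s>0$, the first equality forces $\zeta$ to have constant argument. Then $\psi>0$ and $gg'>0$ almost everywhere. The second equality now forces $|g|=|g'|$, so $g'=\bar g$. Both imaginary parts are nonnegative, so $g=g'$, a contradiction.

*Step 2: the approximate equation.* Let $\eta_n=\delta_n/\sqrt n$, where $1/\log n\le\delta_n\to0$. We take $\delta_n$ to decay so slowly that the first quantity in (13) is $o(\eta_n)$ for every fixed $R$. For bounded $z$ with $\eta\ge\eta_n$, (13) then gives $a_i^T|G_T|a_i=o(1)$, and so $\|G_Ta_i\|^2=o(1/\eta)$. Define
$$\varphi_n(x,z)=\frac1n\sum_ls(x,x_l)G_{ll},\qquad\omega(z)=\frac1n\operatorname{Im}\operatorname{tr}G .$$
We have $\|G_T\|_F^2=\operatorname{Im}\operatorname{tr}G_T/\eta$ and $q_i^T(M-z)q_j=-z\delta_{ij}+o(1)$. So (9), (11) and (12) show that, wherever $\omega=O(1)$,
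$$G[T]^{-1}=-\operatorname{diag}\big(z+\varphi_n(x_i,z)\big)_{i\in T}+o(1). \tag{15}$$

*Step 3: points with $\omega\ge n^{-1/4}$.* Let $z_n\to z$ with $\operatorname{Im}z_n\ge\eta_n$ and $\omega(z_n)\ge n^{-1/4}$. Take $T=\{i\}$ and $C=\operatorname{Im}G_T$.

Since $\|Ca_i\|^2\le a_i^TCa_i/\eta$, (12) gives $2h_i^TCa_i+a_i^TCa_i\ge-O(n^{-9/10}/\eta)=-o(\omega)$. By (11) and (12), $h_i^TCh_i=\operatorname{Im}\varphi_n(x_i,z_n)+o(\omega)$. Also $\operatorname{Im}\varphi_n\ge s_-\omega$. So (10) yields, uniformly in $i$,
$$\operatorname{Im}G_{ii}\ge(1-o(1))\,|G_{ii}|^2\operatorname{Im}\varphi_n(x_i,z_n). \tag{16}$$
Averaging over $i$ gives $\frac1n\sum_i|G_{ii}|^2\le1/s_-+o(1)$. Thus $\operatorname{tr}G=O(n)$, and (15) applies.

The functions $\varphi_n(\cdot,z_n)$ and $\operatorname{Im}\varphi_n(\cdot,z_n)/\omega$ are bounded and equicontinuous on $K$. Pass to a subsequence along which they converge uniformly to $\varphi_*$ and $\psi\ge s_-$. Put $g=-1/(z+\varphi_*)$.

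By (15), $G_{ii}=g(x_i)+o(1)$ uniformly on each set $\{|z+\varphi_*|\ge\varepsilon\}$. Inserting continuous cutoffs and letting $\varepsilon\to0$ gives $\int|g|^2d\mu\le1/s_-$. The set $\{z+\varphi_*=0\}$ is null, because $|G_{ii}|$ is large near it by (15). The $L^2$ bound makes the $G_{ii}$ uniformly integrable, so $\varphi_*=Sg$.

Now multiply (16) by $s(x,x_i)/(n\omega)$, sum over $i$, and use the same cutoffs. This gives $\psi\ge S(|g|^2\psi)$. The Schur test with the positive function $|g|\psi$ shows that $|g|S|g|$ has norm at most $1$.

So $g$ is the unique admissible function $g_z$. Consequently $\varphi_n(\cdot,z_n)\to Sg_z$ uniformly along the whole sequence.

*Step 4: the remaining points.* By (8), at least half of the $\lambda_k$ lie in $[-C_0,C_0]$. So $\omega\ge c\eta$ for bounded $z$ and some $c>0$.

If $\omega(z_n)<n^{-1/4}$, increase the imaginary part until $\omega$ first equals $n^{-1/4}$. This moves $z_n$ by $O(n^{-1/4})$. Since $|\partial_\eta\varphi_n|\le s_+\|G\|_F^2/n=s_+\omega/\eta$, it changes $\varphi_n$ by $O(n^{-1/4}\log n)$. The same is true of $\operatorname{tr}G/n$.

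Thus $\varphi_n(\cdot,z_n)\to Sg_z$ and $\operatorname{tr}G=O(n)$ whenever $z_n\to z$ with $\operatorname{Im}z_n\ge\eta_n$. By a diagonal argument, $Sg_z$ is continuous in $z$, and the convergence is uniform on bounded sets.

Finally, let $x\in K$ and choose $i_n$ with $x_{i_n}\to x$. The spectral measures of $e_{i_n}$ under $M$ have mass $1-1/n$ and second moment $\|Me_{i_n}\|^2=O(1)$. By (15), they converge weakly to a probability measure with Stieltjes transform $-1/(z+Sg_z(x))$. These limits solve (2), so they are the $\rho_x$. Hence $S g_z=\varphi(\cdot,z)$, and (15) is the claim. ∎

**Proof of Lemma 4.** By Lemma 3, $\operatorname{tr}G(z)/n\to\int m(x,z)\,d\mu(x)$ for $\operatorname{Im}z>0$, and this limit is bounded by $s_-^{-1/2}$. This gives the first claim.

The map $x\mapsto\rho_x$ is weakly continuous and $\mu$ has full support in $K$. Hence $\operatorname{supp}\rho_x\subset\operatorname{supp}\rho$ for every $x$. For $E>\beta$, the function $U_E(x)=\int(E-\lambda)^{-1}d\rho_x(\lambda)$ is therefore positive and continuous. By (2),
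$$E+\varphi(\cdot,E)=1/U_E=E-SU_E .$$
Applying (F1) with $u_i=U_E(x_i)$ gives $\lambda_{\max}(H)\le\beta+o(1)$. Then (8) gives the bound on $N(\beta+\theta)$. Since $U_E$ decreases in $E$, we also get
$$E+\varphi(x,E)\ge\kappa(x)\ge0\qquad(E\ge\beta). \tag{17}$$
Letting $E\downarrow\beta$ gives $\kappa+S(1/\kappa)=\beta$. By Lemma 3, $1/\kappa\in L^2(\mu)$.

Finally, $2\sqrt{f_\nu S\nu}\le\kappa f_\nu+S\nu/\kappa$, so
$$\Phi(\nu)\le\int\kappa\,d\nu+\int S(1/\kappa)\,d\nu=\beta .$$
Equality means that $\kappa^2f_\nu=S\nu$ almost everywhere and that the singular part of $\nu$ lives on $\{\kappa=0\}$. This is (6). ∎

**Proof of Lemma 5.** Suppose first that $k=o(n)$ and $\liminf k/\sqrt n>0$. Put
$$\Pi=\Pi_k,\qquad t=\lambda_k,\qquad\eta=\eta_n,\qquad\nu_n=\frac1k\sum_l\Pi_{ll}\,\delta_{x_l}.$$
By Lemma 4, $t\to\beta$. Choose $\varepsilon_n\to0$ so slowly that $|t-\beta|\le\varepsilon_n$, $N(\beta+\varepsilon_n)=o(\sqrt n)$ and $\delta_n/\varepsilon_n\to0$. Let $I=[t,2L]$ and $I'=[\beta+2\varepsilon_n,2L]$.

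Fix $\varepsilon>0$, and call an index $i$ *good* if $\kappa(x_i)\ge\varepsilon$.

*Step 1: smoothing the projection.* For every $l$,
$$|\chi_I(\lambda_l)-1_{\{l\le k\}}|\le\min\{1,\eta/|\lambda_l-t|\}+1_{\{\lambda_l>L\}}. \tag{18}$$
Let $\Lambda=\delta_n^{-1/2}$. Let $\sigma$ be a positive measure whose Stieltjes transform is $O(1)$ at $t+i\eta$ and at $t+i\Lambda\eta$. We claim that
$$\int\min\{1,\eta/|\lambda-t|\}\,d\sigma=O\big(\Lambda\eta+\sigma((t,\infty))/\Lambda\big). \tag{19}$$

The imaginary part at $t+i\Lambda\eta$ gives $\sigma([t-\Lambda\eta,t+\Lambda\eta])=O(\Lambda\eta)$. So the integral of
$$\frac{\eta|\lambda-t|}{(\lambda-t)^2+\eta^2}$$
over $\lambda>t$ is bounded by the right side of (19). The real part at $t+i\eta$ shows that its integral over $\lambda<t$ differs from this by $O(\eta)$. These bounds prove (19).

Note that $\Lambda\eta=o(n^{-1/2})$. Apply (18) and (19) to $\sigma=\frac1n\sum_l\delta_{\lambda_l}$, and to the spectral measure of $e_i$ for good $i$. Lemma 3 supplies the hypothesis on $\sigma$, while (8) and Lemma 2 control the eigenvalues above $L$. With the Cauchy–Schwarz inequality, we obtain for good $i,j$
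$$\|\chi_I(M)-\Pi\|_1=o(k),\qquad|\chi_I(M)_{ij}-\Pi_{ij}|=o\big(k/n+\Pi_{ii}+\Pi_{jj}\big). \tag{20}$$
We also have
$$\operatorname{tr}\chi_{I'}(M)\le N(\beta+\varepsilon_n)+n\eta/\varepsilon_n=o(k). \tag{21}$$

*Step 2: good indices.* Let $T$ consist of good indices, and put $\ell=\sum_{i\in T}\chi_I(M)_{ii}$. By Lemma 3, $G[T]^{-1}$ is bounded. Integrating the second bound in (11) over $E$ gives, for $J\in\{I,I'\}$,
$$\|\chi_J(M)-\chi_J(M_T)\|_1=O(\ell/\eta)=o(n\ell).$$
We have $\|\chi_J(M_T)\|_F^2\le\operatorname{tr}\chi_J(M_T)$. So (12), (20) and (21) give
$$\begin{aligned}h_i^T\chi_I(M_T)h_j&=\tfrac kn\,S\nu_n(x_i)\,\delta_{ij}+o(\tfrac kn+\ell),\\ h_i^T\chi_{I'}(M_T)h_j&=o(\tfrac kn+\ell).\end{aligned}$$
For $\lambda>4L$ we have $\chi_J(\lambda)=O(\eta/\lambda)$. Hence (13) gives $a_i^T\chi_J(M_T)a_i=o(n^{-1/2})$. By Cauchy–Schwarz, the two displayed estimates remain true with $v_i,v_j$ in place of $h_i,h_j$. Since $\eta=o(k/n)$, the matrix $\Theta\succeq0$ of (10) satisfies
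$$\frac1\pi\int_I\Theta\,dE=\tfrac kn\operatorname{diag}\big(S\nu_n(x_i)\big)+o(\tfrac kn+\ell),\qquad\int_{I'}\Theta\,dE=o(\tfrac kn+\ell).$$

By Lemma 3, $G[T]=-\operatorname{diag}(1/\kappa(x_i))+o(1)$ for $E\in I\setminus I'$. By (17), $G[T]$ is bounded for $E\in I'$. Integrating (10) over $I$ therefore gives
$$\chi_I(M)_{ij}=\frac kn\,\frac{S\nu_n(x_i)}{\kappa(x_i)^2}\,\delta_{ij}+o\Big(\frac kn+\ell\Big)\qquad(i,j\in T).$$
Taking the trace shows that $\ell=O(k/n)$. With (20), uniformly over good $i,j$,
$$\frac nk\,\Pi_{ij}=\frac{S\nu_n(x_i)}{\kappa(x_i)^2}\,\delta_{ij}+o(1). \tag{22}$$

*Step 3: the other indices.* For an arbitrary $i$, let $M'=M-\varepsilon Ve_ie_i^TV$, with top spectral projections $\Pi'_l$. By Ky Fan's principle,
$$\operatorname{tr}\big((\Pi_l-\Pi_l')M\big)\ge0\ge\operatorname{tr}\big((\Pi_l-\Pi'_l)M'\big).$$
Subtracting gives $(\Pi_l)_{ii}\ge(\Pi'_l)_{ii}$ for every $l$.

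For $T=\{i\}$, the matrix $M'$ has the same $M_T$ and $v_i$ as $M$, and $G[T]^{-1}$ decreases by $\varepsilon$. In effect, $\kappa(x_i)$ is replaced by $\kappa(x_i)+\varepsilon$, so $i$ becomes good. The other inputs to Steps 1 and 2 also carry over:

- the eigenvalues of $M'$ interlace those of $M$;
- $\operatorname{tr}G$ changes by $O(1/\eta)$;
- the first bound of Lemma 2 at index $i$ passes to $M'$, by the inequality just proved.

Steps 1 and 2 thus apply to $M'$ and $T=\{i\}$. Since $S\nu\ge s_-$ for every probability measure $\nu$, they give, uniformly in $i$,
$$\frac nk\,\Pi_{ii}\ge\frac{s_-}{(\kappa(x_i)+\varepsilon)^2}-o(1). \tag{23}$$

*Step 4: the profile.* Let $\nu$ be a weak limit point of $\nu_n$. By (22), the two sides of (6) agree on continuous test functions supported in $\{\kappa>0\}$. Both sides vanish on $\{\kappa=0\}$. So $\nu$ solves (6).

If the model is regular at $0$, then $S\nu=\kappa^2f$ almost everywhere, so $S\nu$ is the same for all limit points. Hence $S\nu_n\to S\nu$ uniformly. The set $\{f\le R\}$ lies in $\{\kappa^2\ge s_-/R\}$, so (22) gives the first estimate. For the second, take $\varepsilon^2=s_-/(4R)$, and use (22) for good indices and (23) for the others.

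For $k=o(\sqrt n)$, the estimates follow from $0\preceq\Pi_k\preceq\Pi_{\lceil\gamma\sqrt n\rceil}$ with $\gamma>0$ arbitrary. They now hold along every sequence $k=o(n)$, and hence uniformly over $k\le k_n$. ∎

### A.3 Proofs of the theorems and propositions

**Proof of Theorem 1.** Let $\tau\le L$ be any bounded sequence, and put $\Xi=\int_\tau^L\min\{r,N(t)\}\,dt$. Suppose the model is regular at $0$ and $\min\{r,N(\tau)\}=o(n)$. Then (5) and Lemmas 2 and 5 give
$$\frac{\sqrt n}2F(r,\tau)_{ij}=(XX^T)_{ij}+\frac\Xi{2\sqrt n}f(x_i)\delta_{ij}+o\Big(1+\frac\Xi{\sqrt n}\Big) \tag{24}$$
uniformly on $\{f\le R\}$. They also give the corresponding lower bound on every diagonal entry.

Let $\alpha=0$ and $\tau=-b/\sqrt n$. By Lemma 4, $\min\{r,N(t)\}$ eventually equals $r$ for $t\le\beta-\theta$, and is $o(\sqrt n)$ for $t\ge\beta+\theta$. So $\Xi=\beta r+o(r+\sqrt n)$, and Lemma 1 finishes this case.

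Let $\alpha>0$. By compactness, it suffices to consider indices $i\ne j$, depending on $n$, with $x_i\to x$ and $x_j\to y$. By Lemma 3, the spectral measure of $\xi_1e_i+\xi_2e_j$ converges weakly to $\xi_1^2\rho_x+\xi_2^2\rho_y$. Its second moment stays bounded.

If $\alpha>\frac12$, then $r>N(\tau)$ eventually, and we integrate the continuous function $(\lambda-\tau)_+$. If $\alpha\le\frac12$, each limit point $\gamma$ of $(\lambda_r)_+$ satisfies $\rho((\gamma,\infty))=\alpha$. The measures $\rho_x$ have no atoms and are supported in $\operatorname{supp}\rho$. So they give no mass to the closed interval between $\gamma$ and $\gamma_\alpha$.

In both cases the $\{i,j\}$ block of $F(r,\tau)$ converges to $2\alpha\operatorname{diag}(w_\alpha(x),w_\alpha(y))$. Weak continuity of $x\mapsto\rho_x$ also shows that $w_\alpha$ is continuous. This gives (3) and (4). ∎

**Proof of Theorem 2.** Consider indices $i$, depending on $n$, with $x_i\to x$ and $w(x)<\infty$. Take $R$ large. For $j\ne i$ with $w(x_j)\le R$, (3) gives
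$$(D_{\rm cmds})_{ij}/c_n=w(x)+\tfrac1c\|x-x_j\|^2+w(x_j)+o(1).$$
For $w(x_j)>R$, (4) and the triangle inequality give
$$\big((D_{\rm cmds})_{ij}/c_n\big)^{1/2}\ge\sqrt R-\big(w(x)+\operatorname{diam}(K)^2/c\big)^{1/2}-o(1).$$
For large $R$, such a $j$ is not the nearest neighbor. The function $w$ is continuous, and every nonempty open subset of $K$ contains a positive fraction of the sample. So every limit point of $x_{\mathrm{nn}(i)}$ lies in $\operatorname{prox}_c(x)$.

Any weak limit of the empirical law of the pairs therefore has first marginal $\mu$ and is supported on $\{(x,y):w(x)=\infty\text{ or }y\in\operatorname{prox}_c(x)\}$. Since $w$ is finite almost everywhere, this identifies the limit.

We have $\mathrm{Acc}_n=\mathbb E\,\frac1n\sum_i\langle p(x_i),p(x_{\mathrm{nn}(i)})\rangle$, so bounded convergence gives the formula for the accuracy. If $\operatorname{prox}_\infty\equiv x_*$, the limit is $\langle\int p\,d\mu,\,p(x_*)\rangle$. For equally likely classes this is $1/q$.

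Finally, let $c<\infty$. If $y\in\operatorname{prox}_c(x)$, then $2y$ is a subgradient at $x$ of the convex function
$$x\mapsto\max_{y'\in K}\{2\langle x,y'\rangle-\|y'\|^2-cw(y')\}.$$
On $\mathbb R^d$ this function is differentiable Lebesgue-almost everywhere, which gives single-valuedness. ∎

**Proof of Proposition 1.** Suppose $s(x,\cdot)$ is the same for all zeros $x$ of $\kappa$. Let $\nu$ and $\nu'$ be probability measures solving (6). We may move their singular parts to a single zero $x_0$ without changing $S\nu$, $S\nu'$ or the densities.

The identity $\int S\nu\,d\nu'=\int S\nu'\,d\nu$ then shows that the ratio $\gamma=\nu(\{x_0\})/S\nu(x_0)$ is the same for both measures. If $\kappa$ has no zeros, we set $\gamma=0$. So both measures satisfy
$$\nu=(S\nu)\,(\kappa^{-2}\mu+\gamma\delta_{x_0}).$$
With $t=\min_KS\nu/S\nu'$, the measure $\nu-t\nu'$ is nonnegative, and $S(\nu-t\nu')$ vanishes somewhere. Hence $\nu=t\nu'$ and $t=1$. This proves the last assertion.

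For the first, it is enough that $m$ be bounded, since then $\kappa>0$ and no $\rho_x$ has an atom.

- If $K$ is finite, the $L^2$ bound of Lemma 3 gives this.
- If $S1$ is constant, (2) is solved by a single semicircle law.
- Suppose $s_+<2s_-$. For each $z$, the $L^2$ bound gives a point $x'$ with $|z+\varphi(x',z)|\ge\sqrt{s_-}$. It also gives $|\varphi(x,z)-\varphi(x',z)|\le(s_+-s_-)/\sqrt{s_-}$. So $|m|\le\sqrt{s_-}/(2s_--s_+)$. ∎

**Proof of Theorem 3.** *Sufficiency.* We prove a more general statement:

$(*)$ If $r\to\infty$, $\tau\le L$ and $\operatorname{tr}F(r,\tau)\le\operatorname{tr}A+o(\sqrt n)$, then the embeddings with Gram matrices $\frac{\sqrt n}2F(r,\tau)$ preserve neighborhoods.

Let $\tilde D$ be their matrix of squared distances, and let $\Delta_{ij}=\|x_i-x_j\|^2$. Since $F(r,\tau)\succeq F(r,L)$, Lemma 2 gives $\tilde D_{ij}\ge\Delta_{ij}-o(1)$ uniformly. The trace bound says that the mean entry of $\tilde D-\Delta$ is at most $o(1)$. Hence $n^{-2}\sum|\tilde D_{ij}-\Delta_{ij}|\to0$.

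Given $\varepsilon>0$, choose $\gamma>0$ so that every ball of radius $\varepsilon/2$ centered in $K$ eventually contains $3\gamma n$ sample points. For all but $o(n)$ indices $i$, at least $2\gamma n$ indices $j$ then satisfy $\tilde D_{ij}\le\varepsilon^2/2$. Every such $j$ has $\Delta_{ij}\le\varepsilon^2$. This proves $(*)$.

For cMDS, Weyl's inequality gives $\operatorname{tr}F(r,-b/\sqrt n)\le\operatorname{tr}A+r(C_0+b)$. So $(*)$ applies when $r\to\infty$ and $r=o(\sqrt n)$.

*Necessity of $r\to\infty$.* Suppose $r=r_0$ along a subsequence. Take $\mu$ uniform on $[-1,1]^{r_0}\times\{\pm\frac12\}$, with $s\equiv1$ and $b=0$. The covariance has eigenvalue $\frac13$ on the first $r_0$ coordinates and $\frac14$ on the last, and $\|B-XX^T\|=O(\sqrt n)$.

By the Davis–Kahan theorem, $B_{\rm cmds}$ differs from the centered Gram matrix of the first $r_0$ coordinates by a matrix of rank at most $2r_0$ and norm $o(n)$. So $D_{\rm cmds}$ agrees, up to mean absolute error $o(1)$, with the squared distances in those coordinates.

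The distances from a given point in those coordinates have an atomless law and are independent of the last coordinate. So for each $\gamma\in(0,1)$ and all but o(n) points, asymptotically half of the $\lceil\gamma n\rceil$ nearest neighbors have the opposite last coordinate. Neighborhoods are not preserved.

*Necessity of $r=o(\sqrt n)$.* Otherwise, pass to a subsequence with $r/\sqrt n\to c\in(0,\infty]$ and $r/n\to\alpha$. Let $\mu$ be uniform on two points $y_0,y_1$. Set $s(y_1,y_1)=1$, and $s=\varepsilon<1$ on the other pairs. This model is regular by Proposition 1. We claim that $w_\alpha(y_0)<w_\alpha(y_1)$ for small $\varepsilon$.

If $\alpha=0$, this follows from $S\nu(y_0)<S\nu(y_1)$ and $\kappa(y_0)>\kappa(y_1)$.

If $\alpha>0$, put $\alpha'=\min\{\alpha,\frac12\}$. Then $2\alpha w_\alpha(y_0)\le(\int\lambda^2d\rho_{y_0})^{1/2}=\sqrt\varepsilon$. On the other hand $\beta\le2$, so
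$$2\alpha\int w_\alpha\,d\mu\ge\alpha'\int|\lambda|\,d\rho\ge\frac{\alpha'}2\int\lambda^2d\rho\ge\frac{\alpha'}8 .$$
This proves the claim.

The values of $w_\alpha$ do not depend on $\|y_0-y_1\|$. Choose this distance so that $\|y_0-y_1\|^2/c<w_\alpha(y_1)-w_\alpha(y_0)$. By Theorem 1, each point at $y_1$ is eventually closer in the embedding to all the points at $y_0$ than to any other point at $y_1$. ∎

**Proof of Proposition 2.** (1) If $S1\equiv\sigma^2$, each $\rho_x$ is the semicircle law of variance $\sigma^2$. Then $\kappa\equiv\sigma$, and $\nu=\mu$ solves (6).

Conversely, if $f$ is constant, then $\kappa>0$, $\nu=\mu$ and $S1=\kappa^2$. Evaluate $\beta=\kappa+S(1/\kappa)$ at a maximum and at a minimum of $\kappa$. This gives $2\max\kappa\le\beta\le2\min\kappa$, so $S1$ is constant.

(2) Suppose $x\in\operatorname{prox}_c(x)$ almost everywhere. By continuity, $w_0(x)\le w_0(y)+\|x-y\|^2/c$ for all $x,y\in K$. Subdividing a segment shows that $w_0$ is constant on the convex set $K$, which contradicts part 1.

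(3) The mean square of $\sqrt n\,(VHV)_{ii}$ over $i$ is $O(1/n)$. So (3) gives $\mathcal E_{ii}=cw_0(x_i)-b/2+o(1)$ in mean square. Since $w_0$ is bounded, $\kappa$ has no zeros and $\int w_0\,d\mu=\beta/2$. Substituting into the formulas for $C_2^2$ and $C_3$ gives the two limits. ∎

**Proof of Theorem 4.** Let $\tau$ be as in Lemma 1. Since $H$ is hollow, $|\operatorname{tr}M-\operatorname{tr}A|\le\|H\|$.

If $\tau>\|H\|$, Weyl's inequality would give $\operatorname{tr}F(r,\tau)\le\operatorname{tr}A$, and Lemma 1 would give $\tau\le\|H\|$. So $\tau\le\|H\|\le L$, and
$$\operatorname{tr}F(r,\tau)=\operatorname{tr}A+b\sqrt n+\tau+O(1). \tag{25}$$
For $b=0$, statement $(*)$ in the proof of Theorem 3 now gives part 1.

For part 2, we have $\operatorname{tr}F(r,\tau)\ge r(-C_0-\tau)$, while (25) gives $\operatorname{tr}F(r,\tau)=O(\sqrt n)$. Since $\sqrt n=O(r)$, the sequence $\tau$ is bounded. By (5), Lemma 2 and (25),
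$$\Xi=\operatorname{tr}F(r,\tau)-\operatorname{tr}F(r,L)=b\sqrt n+o(\sqrt n).$$

Next we check that $\min\{r,N(\tau)\}=o(n)$. If not, then along a subsequence $r$ has order $n$ and $\tau\le\beta-2\theta$ for some $\theta>0$, because $\rho$ has no atom at $\beta$. The interval $[\beta-2\theta,\beta-\theta]$ would then contribute order $n$ to $\Xi$, a contradiction.

So (24) and its diagonal lower bound apply, with diagonal term $\frac b2f=\frac b\beta w_0$. The proof of Theorem 2 used only (3) and (4), so it also applies to $B_{\rm lcmds}$ with $c=b/\beta$. ∎
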